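# The price of convexity in PCA, with sharp bounds for Wasserstein GPCA and ranked data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex PCA keeps the principal components inside a convex set containing the data, so it can explain less variation than Euclidean PCA. We ask how large the ratio between the two can be. For any fixed number of components, global or nested, we show that it is at most $(2/\pi^2+o(1))\log^2 d$ in dimension $d$, and at most $(2/\pi^2+o(1))(\log\log N)^2$ for $N$ data points in any dimension. Nothing is assumed about the shape of the convex set. Both bounds are sharp, including the constant: the first for ranked data, and the second for Wasserstein geodesic PCA on an interval. When the number $k$ of components grows and the scores have bounded kurtosis, the worst ratio for global convex PCA is $k^{3/4}$ up to a logarithmic factor.

## 1 Introduction

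We study how much explained variation is lost when principal components are confined to a convex set $X$. This constrained problem, *convex PCA* (CPCA), is due to Bigot et al. (2017), who used it to define geodesic PCA (GPCA) for distributions on the line. Campbell and Wong (2022) developed its theory and computation and applied it to ranked data.

Three points already exhibit a loss. Let the data be $(-1,\epsilon)$, $(0,0)$ and $(1,\epsilon)$, and let $X$ be the triangle they span. As $\epsilon\to0$, the first Euclidean component explains all of the variation. The first convex component does not, because no chord through the centroid comes close to both outer vertices.

In published examples the loss is small. For instance, the planar example of Campbell and Wong has explained variations of 99% and 98%. Is there a guarantee behind this? More precisely, what fraction of the variation explained by Euclidean PCA must convex PCA retain, whatever the convex set?

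### 1.1 Main contributions and organization of the paper

In Section 2 we recall CPCA and define the *price of convexity* as the ratio of the two explained variations.

Section 3 bounds the price for every convex set and every distribution. The bound involves a single parameter, which is controlled both by the dimension and by the logarithm of the sample size.

Section 4 shows that this bound is asymptotically exact. No exotic convex set is needed: the worst case occurs for ranked vectors, for ranked compositions under the Aitchison geometry, and in the Wasserstein space of an interval. In particular, the first Wasserstein principal geodesic need not capture any fixed fraction of the top covariance eigenvalue.

In Section 5 we let the number of components grow and find a second, polynomial, source of loss. Section 6 lists remaining questions. Proofs are in the Appendix.

### 1.2 Related literature

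The closest result is Proposition 3.5 of Bigot et al. (2017): if the Euclidean projections of the data lie in $X$, then Euclidean PCA solves CPCA. Their Remark 3.5 points out that weak conditions ensuring this seem difficult to obtain. Cazelles et al. (2018), Pegoraro and Beraha (2022) and Campbell and Wong (2022) compare constrained and unconstrained methods numerically. Vesseron et al. (2025) compare geodesic and tangent PCA for multivariate distributions, where curvature also contributes. We know of no earlier worst-case bounds on the price.

Our arguments borrow several classical ideas.

- Triangular truncation of $n\times n$ matrices has norm of order $\log n$ (Kwapień and Pełczyński, 1970), and asymptotically $\pi^{-1}\log n$ (Angelos et al., 1992). Our extremal data come from a variant of the Hilbert matrix used in that theory.
- Losing a logarithm by cutting an eigenvector into level sets is familiar from Bilu and Linial (2006).
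- We use the greedy argument of Nemhauser et al. (1978) and the random Cayley graphs of Alon and Roichman (1994).
- Testing a low-rank kernel against noise operators, as we do in Section 5, was suggested by the estimate for the Rademacher projection in Pisier (1989).

## 2 Convex PCA and its price

Let $X$ be a closed convex subset of a separable real Hilbert space $H$. Let $\mathbf x\sim\mu$ be a square-integrable $X$-valued random element with mean $\bar x$ and total variation $TV=\mathbb E\|\mathbf x-\bar x\|^2>0$. A *data-set of $N$ points* means $\mu=\frac1N\sum_i\delta_{x_i}$, with repetitions allowed. Logarithms are natural, and $c$ denotes positive absolute constants.

For a closed set $C\ni\bar x$, put
$$G(C)=TV-\mathbb E\,\mathsf d^2(\mathbf x,C).$$

**Definition 2.1 (Convex PCA).** Let $CC_k$ be the family of closed convex subsets of $X$ that contain $\bar x$ and have dimension at most $k$.

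(i) Put $G_k=\sup_{C\in CC_k}G(C)$. A maximizer is a *global* convex principal component.

(ii) Sets $\{\bar x\}=C_0\subset C_1\subset\cdots$ are *nested* convex principal components if each $C_l$ maximizes $G$ among the members of $CC_l$ containing $C_{l-1}$.

Both kinds exist when $X$ is compact (Bigot et al., 2017, Theorem 3.1). Our statements about them apply whenever they exist.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator, with orthonormal eigenvectors $u_j$. For $\lambda_j>0$, let $\xi_j=\langle\mathbf x-\bar x,u_j\rangle/\sqrt{\lambda_j}$ be the standardized score. When $X=H$, the value of $G_k$ is $\Lambda_k=\lambda_1+\dots+\lambda_k$.

**Definition 2.2 (Price of convexity).** The price of convexity for $k$ components is $\mathsf P_k=\Lambda_k/G_k\ge1$.

**Remark 2.3.** Campbell and Wong (2022) report the proportion $EV(C)=\mathbb E\|\Pi_C\mathbf x-\bar x\|^2/TV$, where $\Pi_C$ is the metric projection. Since $\langle x-\Pi_Cx,\Pi_Cx-\bar x\rangle\ge0$, we have
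$$TV\cdot EV(C)\le G(C),\qquad C\in CC_k,\tag{2.1}$$
with equality for affine subspaces. Proposition 3.2 gives a converse for the first component.

## 3 A universal bound

Define
$$R=\min\Big\{\frac{TV}{\lambda_1},\ \mathbb E\big[\xi_1^2\log(e+\xi_1^2)\big]\Big\}\ge1.$$
The first entry is the effective rank, and the second measures the tails of the first score. We have
$$R\le\dim H,\qquad R\le\log(e+\mathbb E\xi_1^4),\qquad R\le\log(e+N).\tag{3.1}$$
The second bound is Jensen's inequality. The third holds for data-sets of $N$ points, for which $\xi_1^2\le N$.

**Theorem 3.1 (Universal bound).** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that for all $H$, $X$, $\mu$ and $k\ge1$,*
$$\mathsf P_k\le\frac{k\lambda_1}{G_k}\le\Big(\frac2{\pi^2}+\varepsilon\Big)\log^2R+c_\varepsilon k.$$
*The second inequality remains true with $G_k$ replaced by $G(C_k)$, for any nested component $C_k$.*

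The proof uses only segments from $\bar x$ to weighted averages of the data, which lie in every admissible $X$. We sort the data by their first score. A segment ending at the average of one window is then long enough to approximate the points in the preceding window. Averaging over the position of the window gives a differential inequality in its width, which we integrate over about $\log R$ scales.

**Proposition 3.2 (Explained variation).** *Every first convex principal component satisfies $TV\cdot EV(C_1)\ge G_1/6$. Consequently, if the first Euclidean component explains a proportion $\varrho$ of the variation, then*
$$EV(C_1)\ge \frac{c\,\varrho}{\log^2(2/\varrho)}.$$

## 4 Ranked data and Wasserstein GPCA

### 4.1 A dual certificate

To prove that the price is large, we must bound $G(C)$ for all $C\in CC_k$ at once. Weak Lagrangian duality reduces this to an ordinary eigenvalue problem.

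**Lemma 4.1.** *Let $\mathbf g$ be a square-integrable random vector such that $\langle\mathbf g,y\rangle\ge0$ for all $y\in X$. Put $\tilde{\mathbf x}=\mathbf x-\bar x+\mathbf g$, and let $\tilde\Lambda_k$ be the sum of the $k$ largest eigenvalues of $\mathbb E[\tilde{\mathbf x}\otimes\tilde{\mathbf x}]$. Then*
$$G_k\le\tilde\Lambda_k+2\,\mathbb E\langle\mathbf g,\bar x\rangle.$$

*Proof.* Let $C\in CC_k$ lie in $\bar x+\mathcal W$, where $\mathcal W$ is a subspace of dimension at most $k$. If $\bar x+z\in C$, then $\langle\mathbf g,\bar x+z\rangle\ge0$. Hence
$$2\langle\mathbf x-\bar x,z\rangle-\|z\|^2\le2\langle\tilde{\mathbf x},z\rangle-\|z\|^2+2\langle\mathbf g,\bar x\rangle\le\|\Pi_{\mathcal W}\tilde{\mathbf x}\|^2+2\langle\mathbf g,\bar x\rangle.$$
Take the supremum over $z$ and then the expectation. ∎

### 4.2 Sharpness

We consider three state spaces.

- The *ordered cone* is $\mathbb R^d_\uparrow=\{y:y_1\le\dots\le y_d\}$.
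- The *ordered simplex* $\Delta_{d,\ge}$ carries the Aitchison geometry. Taking centered log-ratios and reversing the coordinates identifies it isometrically with $\mathbb R^d_\uparrow\cap\{\sum_iy_i=0\}$.
- The *Wasserstein space* $\mathcal P_2([a,b])$ is identified, through quantile functions, with the non-decreasing $[a,b]$-valued functions in $L^2(0,1)$. CPCA on this set is Wasserstein GPCA.

**Theorem 4.2 (Extremal ranked data).** *For all large $n$ and all $k\ge1$, there is a data-set of $N=(kn^2)^{2n}$ points in $X=\mathbb R^d_\uparrow$, with $d=2kn\lceil\log^3n\rceil^2$, such that*
$$\lambda_k\ge(2-o(1))\log^2n\qquad\text{and}\qquad G_l\le(\pi^2+o(1))\,l\quad\text{for all }l\ge1.$$
*The error terms tend to zero as $n\to\infty$, uniformly in $k$ and $l$. The same holds for every larger $d$, for $\Delta_{d,\ge}$, and, up to a common scale factor, for $\mathcal P_2([a,b])$.*

**Corollary 4.3 (Exact asymptotics).** *Fix $k\ge1$. As $d$, $N$ or $r$ tends to infinity, the supremum of $\mathsf P_k$ over all $X$ and $\mu$ satisfying the stated restriction is as follows.*

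| Restriction | Supremum of $\mathsf P_k$ | Same asymptotics when $X$ is |
|---|---|---|
| $\dim H\le d$ | $(2/\pi^2+o(1))\log^2d$ | $\mathbb R^d_\uparrow$ or $\Delta_{d,\ge}$ |
| at most $N$ data points | $(2/\pi^2+o(1))(\log\log N)^2$ | $\mathcal P_2([a,b])$ |
| $TV/\lambda_1\le r$ | $(2/\pi^2+o(1))\log^2r$ | $\mathcal P_2([a,b])$ |

*Proof.* The upper bounds follow from Theorem 3.1 and (3.1). For the lower bounds, take the largest $n$ for which the data of Theorem 4.2 have dimension at most $d$, size at most $N$, or dimension at most $r$. Then $\log n$ is asymptotic to $\log d$, $\log\log N$ or $\log r$, respectively. ∎

Since $G(C_k)\le G_k$, the lower bounds also apply to nested components. By (2.1), the order of the bound in Proposition 3.2 is optimal as well. Theorem 4.2 with $k=1$ shows further that matching *one* Euclidean component can require at least $(2/\pi^2-o(1))\log^2d$ convex components.

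## 5 Many components

By (3.1), the loss found above requires heavy tails. If the kurtosis is bounded, Theorem 3.1 gives $\mathsf P_k=O(k)$. The true exponent is smaller, but it is positive even for scores taking only the values $\pm1$.

**Theorem 5.1 (Growth in $k$).** *Let $k\ge2$.*

*(i) If $\mathbb E\xi_j^4\le K$ whenever $j\le\sqrt k$ and $\lambda_j>0$, then $\mathsf P_k\le c\sqrt K\,k^{3/4}$.*

*(ii) There is a data-set of $2^k$ points in a simplex, with all scores equal to $\pm1$, for which*
$$\mathsf P_k\ge \frac{k^{3/4}}{16\log(2k)}.$$

*(iii) In an ordered cone, and in $\mathcal P_2([a,b])$, there is a data-set of $2^k$ points, with all scores equal to $\pm1$, for which $\mathsf P_k\ge\sqrt k/7$.*

The exponent in (i) arises as follows. We make a rank-$m$ kernel non-negative by squaring it. This uses about $m^2$ dimensions and recovers the variation of about $\sqrt m$ Euclidean components. Thus $k$ convex components are worth at least about $k^{1/4}$ Euclidean ones.

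## 6 Conclusion and discussion

For a fixed number of components, convex PCA retains the Euclidean explained variation up to a factor that grows extremely slowly with the sample size. That factor is nevertheless unbounded, and the standard applications of CPCA realize its exact worst-case asymptotics. Three questions remain.

(i) Our constants $c_\varepsilon$ are large. Numerically useful bounds for moderate $d$ and $N$ would require a finer analysis.

(ii) For Wasserstein GPCA with bounded kurtosis, Theorem 5.1 places the exponent of $k$ in $[1/2,3/4]$. We have not determined it.

(iii) Theorem 5.1(i) concerns global components. For nested components we have only the linear bound of Theorem 3.1.

# Appendix

Section A contains the proofs. Section B states the two external inequalities that they use.

## A Proofs

### A.1 Proofs from Section 3

Translate so that $\bar x=0$. Then $G(C)=\mathbb E\,\gamma(\mathbf x,C)$, where
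$$\gamma(x,C)=\sup_{z\in C}\big(2\langle x,z\rangle-\|z\|^2\big).$$
We compare CPCA with unions of $n$ segments, and set
$$S_n=\sup_{y_1,\dots,y_n\in X}G\Big(\bigcup_{i\le n}[0,y_i]\Big).$$

**Lemma A.1.** *Let $w\ge0$ be a bounded random variable.*

*(i) If $\mathbb Ew\le1$, then $\mathbb E[w\mathbf x]\in X$.*

*(ii) We have $\|\mathbb E[w\mathbf x]\|^2\le S_1\|w\|_\infty\mathbb Ew$. In particular, $S_1>0$.*

*Proof.* We may assume $\mathbb Ew>0$. The barycenter $y=\mathbb E[w\mathbf x]/\mathbb Ew$ lies in $X$, and so does $0$. This gives (i). For (ii), test $\gamma(\mathbf x,[0,y])$ with $z=wy/\|w\|_\infty$. Since $\mathbb Ew^2\le\|w\|_\infty\mathbb Ew$, we get $S_1\ge\|y\|^2\,\mathbb Ew/\|w\|_\infty$. ∎

**Lemma A.2.** *For all $k,n\ge1$, both $G_k$ and the value $G(C_k)$ of any nested component are at least $kS_n/(n+k)$.*

*Proof.* Let $C\in CC_l$ and $y_1,\dots,y_n\in X$. Let $C^i\in CC_{l+1}$ be the closed convex hull of $C\cup\{y_i\}$. Then
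$$\sum_i\big(\gamma(x,C^i)-\gamma(x,C)\big)\ge\max_i\gamma(x,[0,y_i])-\gamma(x,C),$$
because each summand is non-negative and $C^i\supset[0,y_i]$. Hence the supremum of $G$ over supersets of $C$ in $CC_{l+1}$ is at least $G(C)+(S_n-G(C))/n$. By induction, both quantities are at least $(1-(1-1/n)^k)S_n$. Finally, $(1-1/n)^k\le e^{-k/n}\le n/(n+k)$. ∎

The next lemma provides the window function.

**Lemma A.3.** *For every $\varepsilon>0$ there exist $\delta\in(0,1)$ and a bounded $f\ge0$, supported on $[\delta,1]$ with $\|f\|_2=1$, having the following property. If*
$$L(z)=\int f(x)e^{-zx}dx,\qquad p(s)=\frac1s\int_0^s\operatorname{Re}\big(L(it)^2\big)\,dt,$$
*then*
$$\frac1\pi\int_0^\infty\Big|p(s)-\frac\pi2|L(is)|^2\Big|\,ds\le\varepsilon,\qquad\iint\frac{f(x)f(y)}{x+y}\,dx\,dy\ge\pi(1-\varepsilon).$$

*Proof.* Let $\ell=\log(1/\delta)$, let $f(x)=(\ell x)^{-1/2}$ on $[\delta,1]$, and put $w(z)=\sqrt{\ell z}\,L(z)$.

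Suppose $\operatorname{Re}z\ge0$ and $s=|z|>0$. The improper integral of $x^{-1/2}e^{-zx}$ over $(0,\infty)$ is $\sqrt{\pi/z}$. Its integral over a subinterval of $(0,b)$ has modulus at most $2\sqrt b$. By integration by parts, its integral over a subinterval of $(b,\infty)$ has modulus at most $2/(s\sqrt b)$. Therefore
$$\begin{aligned}|w(z)|&\le2\sqrt s&&\text{if }s<1,\\ |w(z)-\sqrt\pi|&\le2\sqrt{\delta s}+2/\sqrt s&&\text{if }1\le s\le1/\delta,\\ |w(z)|&\le2/\sqrt{\delta s}&&\text{if }s>1/\delta.\end{aligned}$$
So $w(z)^2$ and $|w(z)|^2$ both differ from $\pi\mathbf 1_{[1,1/\delta]}(s)$ by at most some $\Delta(s)$ with $\int_0^\infty\Delta(s)\,ds/s\le c$.

The function $L^2$ is entire, and real on the real axis. Apply Cauchy's theorem on a quarter disc and take imaginary parts to obtain
$$s\,p(s)=\frac1\ell\operatorname{Re}\int_0^{\pi/2}w(se^{i\theta})^2\,d\theta.$$
Also $s|L(is)|^2=|w(is)|^2/\ell$. The first quantity in the lemma is therefore at most $c/\ell$.

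In logarithmic coordinates, the second quantity is
$$\frac1\ell\iint_{[0,\ell]^2}\frac{du\,dv}{2\cosh((u-v)/2)},$$
which tends to $\pi$ as $\ell\to\infty$. Take $\delta$ small. ∎

**Proposition A.4.** *For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $n\ge1$,*
$$\sqrt{\frac{\lambda_1}{S_n}}\le\Big(\frac{\sqrt2}\pi+\varepsilon\Big)\frac{\log R}{\sqrt n}+c_\varepsilon.$$

*Proof.* Write $\lambda=\lambda_1$. Fix a small $\varepsilon$, take $f$ and $\delta$ from Lemma A.3, and put $\kappa=\|f\|_\infty\|f\|_1$. We may assume
$$S_n\le\eta\lambda,\tag{A.1}$$
where $\eta>0$ is as small as we wish in terms of $\varepsilon$. Otherwise the claim holds with $c_\varepsilon=\eta^{-1/2}$.

*Step 1: sorting by the first score.* Choose the sign of $u_1$ so that $\sigma^2=\mathbb E(\xi_1)_+^2\ge1/2$. Put $T=(\xi_1)_+/\sigma$, and define a probability measure by $d\mathbb Q=T^2d\mathbb P$. Let $h$ be the quantile function of $T$ under $\mathbb Q$. It is positive and non-decreasing on $(0,1)$. Breaking ties with an independent uniform variable, we obtain a variable $\tau$ that is uniform on $(0,1)$ under $\mathbb Q$ and satisfies $T=h(\tau)$ $\mathbb Q$-almost surely.

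For bounded measurable $\phi$, put $U\phi=\phi(\tau)T$ and $V\phi=\mathbb E[(U\phi)\mathbf x]$. Then
$$\mathbb E(U\phi)^2=\int_0^1\phi^2,\qquad\mathbb E[U\phi]=\int_0^1\frac\phi h,\qquad\|V\phi\|^2\le\lambda\int_0^1\phi^2.\tag{A.2}$$
Since $\langle V1,u_1\rangle=\sigma\sqrt\lambda$, we also have $\|V1\|^2\ge\lambda/2$.

For $a>0$, let $f_a(x)=a^{-1/2}f(x/a)$ and $f^\pm_{a,t}(x)=f_a(\pm(x-t))$. Note that $\|f_a\|_\infty\|f_a\|_1=\kappa$. Define
$$A(a)=\int_{\mathbb R}\|Vf^+_{a,t}\|^2dt,\qquad B(a)=\int_{\mathbb R}\langle Vf^-_{a,t},Vf^+_{a,t}\rangle\,dt,\qquad F(a)=\int_0^aB(b)\frac{db}b.$$

*Step 2: testing with segments.* We claim that, with $g(a)=(a+1/n)S_n$,
$$B(a)\le\sqrt{g(a)A(a)}+\tfrac12\kappa\,g(a).\tag{A.3}$$
Let $t\in(0,1)$. Monotonicity of $h$ gives
$$\mathbb E[Uf^+_{a,t}]\le\|f_a\|_1/h(t),\qquad0\le Uf^-_{a,t}\le\|f_a\|_\infty h(t).$$
By Lemma A.1(i), the point $y_t=h(t)Vf^+_{a,t}/\|f_a\|_1$ lies in $X$. For $0<\theta\le1/\kappa$, the random point $z_t=\theta\,(Uf^-_{a,t})\,Vf^+_{a,t}$ lies in $[0,y_t]$. By (A.2),
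$$\mathbb E\big[2\langle\mathbf x,z_t\rangle-\|z_t\|^2\big]\ge\psi(t):=2\theta\langle Vf^-_{a,t},Vf^+_{a,t}\rangle-\theta^2\|Vf^+_{a,t}\|^2.$$

As $t$ runs through a progression of step $a$, the points $z_t$ are non-zero on disjoint events. Hence the sum of $\psi$ over at most $n$ terms of such a progression is at most $S_n$. The terms lying in $(0,1)$ can be split into at most $1+1/(an)$ such groups. Integrating over the starting point gives $\int_0^1\psi\le g(a)$.

The integrand of $B$ vanishes outside $(0,1)$, so $2\theta B-\theta^2A\le g$. The choice $1/\theta=\kappa+\sqrt{A/g}$ yields (A.3).

*Step 3: comparing $F$ with $A$.* We have $V\phi=\int\phi\,v$, where $v(t)=\mathbb E_{\mathbb Q}[\mathbf x/T\mid\tau=t]$ on $(0,1)$ and $v=0$ elsewhere. Jensen's inequality gives $\int\|v\|^2\le TV$. Let
$$\Gamma(x)=\int\langle v(t),v(t+x)\rangle\,dt.$$
This function is continuous, even, supported on $[-1,1]$, and bounded by $TV$. Its Fourier transform
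$$\hat\Gamma(s)=\|V\cos(s\,\cdot)\|^2+\|V\sin(s\,\cdot)\|^2$$
is integrable, and takes values in $[0,\lambda]$ by (A.2). Fubini's theorem and Fourier inversion give
$$\begin{aligned}A(a)&=a\iint f(x)f(y)\Gamma(a(x-y))\,dx\,dy=\frac a\pi\int_0^\infty\hat\Gamma(s)\,|L(ias)|^2ds,\\ B(a)&=a\iint f(x)f(y)\Gamma(a(x+y))\,dx\,dy=\frac a\pi\int_0^\infty\hat\Gamma(s)\operatorname{Re}\big(L(ias)^2\big)ds.\end{aligned}$$
Thus $F$ is continuously differentiable and $F(a)=\frac a\pi\int_0^\infty\hat\Gamma(s)p(as)\,ds$. Lemma A.3 gives
$$\big|F(a)-\tfrac\pi2A(a)\big|\le\varepsilon\lambda\qquad\text{for all }a>0.\tag{A.4}$$
Moreover, $B(a)=0$ for $a\ge1/\delta$, and $2\int_0^\infty\Gamma=\|V1\|^2\ge\lambda/2$. Hence
$$F(1/\delta)=\iint\frac{f(x)f(y)}{x+y}\,dx\,dy\int_0^\infty\Gamma\ \ge\ \frac\pi4(1-\varepsilon)\lambda.\tag{A.5}$$

*Step 4: the finest scale.* We claim that
$$A(a_0)\le7\varepsilon\lambda,\qquad\text{where }a_0=\varepsilon^2/R.\tag{A.6}$$
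If $R=TV/\lambda$, this follows from $A(a)\le a\|f\|_1^2\,TV$ and $\|f\|_1\le1$.

Otherwise $R=\mathbb E[\xi_1^2\log(e+\xi_1^2)]$. Since $T^2\le2\xi_1^2$,
$$\int_0^1|\log h|=\mathbb E\big[T^2|\log T|\big]\le R+\log2+\frac1{2e}\le2R.$$
By monotonicity, $\log h(1-\varepsilon)-\log h(\varepsilon)\le2R/\varepsilon$. Consequently,
$$\int_\varepsilon^{1-\varepsilon-a_0}\log\frac{h(t+a_0)}{h(t)}\,dt\le\frac{2Ra_0}\varepsilon=2\varepsilon.$$
Call $t$ *good* if it lies in this range of integration and $h(t+a_0)\le e\,h(t)$. For good $t$, Lemma A.1(ii) gives $\|Vf^+_{a_0,t}\|^2\le e\kappa S_n$. The other points of $[-a_0,1]$ have total measure at most $4\varepsilon+2a_0\le6\varepsilon$, and there $\|Vf^+_{a_0,t}\|^2\le\lambda$. Thus $A(a_0)\le e\kappa S_n+6\varepsilon\lambda$, and (A.1) gives (A.6).

*Step 5: integrating over scales.* Put $Y=F+2\varepsilon\lambda$. By (A.4) and (A.6),
$$Y\ge\tfrac\pi2A+\varepsilon\lambda,\qquad Y(a_0)\le16\varepsilon\lambda.$$
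For $a\le1/\delta$, (A.1) gives $g(a)\le2\eta\lambda/\delta$. If $\eta$ is small enough, (A.3) therefore implies
$$a\frac d{da}\sqrt Y=\frac B{2\sqrt Y}\le\sqrt{\frac g{2\pi}}+\frac{\kappa g}{4\sqrt{\varepsilon\lambda}}\le(1+\varepsilon)\sqrt{\frac{S_n}{2\pi}}\Big(\frac1{\sqrt n}+\sqrt a\Big).$$
Integrate against $da/a$ from $a_0$ to $1/\delta$ and use (A.5):
$$\Big(\frac{\sqrt{\pi(1-\varepsilon)}}2-4\sqrt\varepsilon\Big)\sqrt\lambda\le(1+\varepsilon)\sqrt{\frac{S_n}{2\pi}}\Big(\frac{\log R}{\sqrt n}+\log\frac1{\varepsilon^2\delta}+\frac2{\sqrt\delta}\Big).$$
The resulting coefficient of $\log R/\sqrt n$ tends to $\sqrt2/\pi$ as $\varepsilon\to0$. Renaming $\varepsilon$ completes the proof. ∎

**Proof of Theorem 3.1.** Let $G$ stand for $G_k$ or $G(C_k)$. By Lemma A.2 and Proposition A.4,
$$\frac{k\lambda_1}G\le\frac{(n+k)\lambda_1}{S_n}\le\Big(1+\frac kn\Big)\Big[\Big(\frac{\sqrt2}\pi+\varepsilon\Big)\log R+c_\varepsilon\sqrt n\Big]^2.$$
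Take $n=\lceil k/\varepsilon\rceil$, use $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, and rename $\varepsilon$. ∎

**Proof of Proposition 3.2.** Write $C_1=\{tu:-a\le t\le b\}$, with $\|u\|=1$ and $a,b\in[0,\infty]$. Put
$$T=\langle\mathbf x,u\rangle,\quad v=TV\cdot EV(C_1),\quad\alpha^2=a^2\,\mathbb P(T<-a),\quad\beta^2=b^2\,\mathbb P(T>b),$$
where $\alpha,\beta\ge0$ and terms belonging to an infinite endpoint are zero. Then $\alpha^2+\beta^2\le v$ and
$$G_1=v+2b\,\mathbb E(T-b)_++2a\,\mathbb E(-T-a)_+.$$
Apply Lemma A.1(ii) to the indicators of $\{T>b\}$ and $\{T<-a\}$, and use $S_1\le G_1$. With $s=\alpha+\beta\le\sqrt{2v}$, we get
$$G_1\le v+2s\sqrt{G_1}-2(\alpha^2+\beta^2)\le v+2s\sqrt{G_1}-s^2.$$
Hence $\sqrt{G_1}\le s+\sqrt v\le(1+\sqrt2)\sqrt v$, so $G_1\le6v$. The second claim follows from Theorem 3.1 and $R\le1/\varrho$. ∎

### A.2 Proof of Theorem 4.2

We build data whose covariance comes from a triangular matrix of norm about $\log n$. The certificate of Lemma 4.1 supplies the opposite triangle, which reduces the norm to $\pi$. Two nearly unrelated orderings of the coordinates double the covariance without increasing that norm.

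*Step 1: the triangular matrix.* Let $n_0=\lfloor n/\log^3n\rfloor$, $m_r=(1/r-1/n_0)_+$ and $\ell=\sum_{r\ge1}m_r$. Then $\ell\le\log n$ and $\ell\sim\log n$. Let $M$ be the $n\times n$ matrix with $M_{ij}=m_{i-j}$ for $i>j$, and zero otherwise. Put $W=M-M^\top$ and $u=n^{-1/2}(1,\dots,1)^\top$.

The matrix $W$ is a section of a convolution operator whose symbol has modulus $|2\sum_rm_r\sin r\theta|$. This sum is a Fejér mean of the function $\pi-\theta$ on $(0,2\pi)$, so it is bounded by $\pi$. All row and column sums of $M$ lie in $[0,\ell]$, and all but at most $n_0$ of each equal $\ell$. Thus
$$\|M\|\le\ell,\quad\|W\|\le\pi,\quad\|W^\top u\|^2\le\frac{2n_0\ell^2}n=o(1),\quad\|M^\top u\|^2\sim\log^2n.\tag{A.7}$$

*Step 2: two orderings.* Let $q=\lceil\log^3n\rceil$, and choose $s_1,\dots,s_q$ independently and uniformly in $\mathbb Z/n\mathbb Z$. Apply Lemma B.1 with $t=2/\log n$ to the real and imaginary parts of the sums below. With probability at least $1-4/n$,
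$$\Big|\frac1q\sum_{r=1}^qe^{2\pi i\,js_r/n}\Big|\le\frac3{\log n},\qquad j=1,\dots,n-1.$$
Fix such a choice.

Let $I=\{1,\dots,n\}\times\{1,\dots,q\}$. For $\alpha=(i,r)\in I$, put $\alpha_+=i$, and let $\alpha_-\in\{1,\dots,n\}$ be congruent to $i+s_r$. Define isometries $J_\pm:\mathbb R^n\to\mathbb R^I$ by $(J_\pm\phi)_\alpha=\phi_{\alpha_\pm}/\sqrt q$. Then $J_+u=J_-u$.

The circulant matrix $J_+^\top J_-$ fixes $u$, and its other eigenvalues are the sums above. So $\|J_+^\top J_--uu^\top\|\le3/\log n$. By (A.7), the block matrix $[\,J_+W,\ -J_-W\,]$ satisfies
$$\big\|[\,J_+W,\ -J_-W\,]\big\|^2\le\|W\|^2+\|W^\top J_+^\top J_-W\|\le\pi^2+o(1).\tag{A.8}$$

*Step 3: data in a box.* Let $\rho=1/(kn^2)$. We define a random vector $\mathbf z$ in the orthogonal sum of $k$ copies of $\mathbb R^I$, and suppress the index of the copy. For each copy, each $j\le n$ and each sign, $\mathbf z$ takes the value
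$$z_j^\pm=\pm\rho^{-j}J_\pm Me_j\qquad\text{with probability }\rho^{2j}.$$
The remaining mass is at least $1/2$. Place it at the point $z_0$ for which $\mathbb E\mathbf z=0$. Since $\|Me_j\|\le2$, we have $\|z_0\|\le16k\rho=16/n^2$. All probabilities are multiples of $\rho^{2n}=1/N$.

The entries of $J_\pm Me_j$ lie in $[0,1]$ and vanish unless $\alpha_\pm>j$. Therefore
$$-\rho^{-\alpha_-}\le\mathbf z_\alpha\le\rho^{-\alpha_+}\qquad\text{for every coordinate }\alpha.\tag{A.9}$$

*Step 4: embedding in the ordered cone.* To each of the $knq$ coordinates $\alpha$, assign its own block of $2q$ consecutive coordinates of $\mathbb R^d$. On that block define
$$\zeta_\alpha=\frac{(-1,1,\dots,-1,1)}{\sqrt{2q}},\qquad\zeta'_\alpha=\frac{(0,-1,1,\dots,-1,1,0)}{\sqrt{2q}}.$$
Both have non-negative inner product with every element of $\mathbb R^d_\uparrow$. Let $Z$ and $Z'$ be the matrices with these columns. Then $Z$ is an isometry and $\|Z+Z'\|=q^{-1/2}$.

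Choose $\bar x$ so that its successive increments within block $\alpha$ alternate between $\sqrt{2/q}\,\rho^{-\alpha_-}$ and $\sqrt{2/q}\,\rho^{-\alpha_+}$, beginning with the former. Put $\mathbf x=\bar x+Z\mathbf z$. By (A.9), $\mathbf x$ is non-decreasing within each block. Taking the increments of $\bar x$ between blocks large enough gives $\mathbf x\in\mathbb R^d_\uparrow$. We have $\mathbb E\mathbf x=\bar x$ and
$$\langle\zeta_\alpha,\bar x\rangle=\rho^{-\alpha_-},\qquad\langle\zeta'_\alpha,\bar x\rangle\le\rho^{-\alpha_+}.\tag{A.10}$$

Apart from the positive semidefinite contribution of $z_0$, the covariance is block diagonal over the $k$ copies. In each copy, its quadratic form at the unit vector $ZJ_+u=ZJ_-u$ equals $2\|M^\top u\|^2$. By (A.7), $\lambda_k\ge(2-o(1))\log^2n$.

*Step 5: the certificate.* Define
$$\mathbf g=\rho^{-j}Z'J_+M^\top e_j\ \text{ at }z_j^+,\qquad\mathbf g=\rho^{-j}ZJ_-M^\top e_j\ \text{ at }z_j^-,\qquad\mathbf g=0\ \text{ at }z_0.$$
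The vector $J_\pm M^\top e_j$ is non-negative, so Lemma 4.1 applies. This vector is supported on $\{\alpha_\pm<j\}$, and its entries sum to at most $\ell\sqrt q$. By (A.10),
$$\mathbb E\langle\mathbf g,\bar x\rangle\le2k\sum_{j=1}^n\rho^{2j}\rho^{-j}\rho^{-(j-1)}\ell\sqrt q=\frac{2\ell\sqrt q}n=o(1).$$

Up to a term of norm at most $\|z_0\|^2$, the operator $\mathbb E[\tilde{\mathbf x}\otimes\tilde{\mathbf x}]$ is block diagonal over the copies. Each block is $DD^\top$, where
$$D=Z\,[\,J_+W,\ -J_-W\,]+[\,(Z+Z')J_+M^\top,\ 0\,].$$
By (A.7) and (A.8), $\|D\|\le\pi+o(1)+\ell/\sqrt q=\pi+o(1)$. Lemma 4.1 now gives $G_l\le(\pi^2+o(1))\,l$ for every $l\ge1$.

*Step 6: the other state spaces.* For larger $d$, append large constant coordinates to $\mathbf x$ and zeros to $\mathbf g$.

For $\Delta_{d,\ge}$, note that all data points have the same coordinate sum. Adding a constant vector preserves the cone and makes this sum zero. Restricting $X$ to the hyperplane can only decrease $G_l$.

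For the Wasserstein space, regard vectors as step functions on $d$ equal subintervals of $(0,1)$. This multiplies inner products by $1/d$. The averages of a non-decreasing function over these subintervals are non-decreasing. Hence $\mathbf g$ remains a certificate for the cone of *all* non-decreasing functions in $L^2(0,1)$. An increasing affine change of values puts the data in $[a,b]$, and restricting to $[a,b]$-valued functions can only decrease $G_l$. ∎

### A.3 Proof of Theorem 5.1

**Part (i).** Assume $\bar x=0$. Let $m\le m_0=\lfloor\sqrt{k/2}\rfloor$ satisfy $\lambda_m>0$. Put $\xi=(\xi_1,\dots,\xi_m)$ and $\eta=\xi\,\mathbf 1\{|\xi|^2\le2Km\}$. Since $\mathbb E|\xi|^4\le Km^2$, we have $\mathbb E|\eta|^2\ge m/2$. Also $\mathbb E\eta\eta^\top\preceq I$. Consider the symmetric kernel
$$\Phi(x,y)=\frac14\Big(1+\frac{\langle\eta(x),\eta(y)\rangle}{\sqrt{2Km}}\Big)^2\ge0.$$
Minkowski's inequality gives $\int\Phi(x,y)\,d\mu(y)\le1$. Each of the three terms in the expansion of $\Phi$ is a positive semidefinite kernel. By the Schur test, the associated operator on $L^2(\mu;H)$ therefore satisfies $0\preceq\Phi\preceq I$.

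Let $\mathbf z=\int\Phi(\mathbf x,y)\,y\,d\mu(y)$. This point lies in $X$ by Lemma A.1(i). It also lies in the span of the vectors $\mathbb E[\eta_i\mathbf x]$ and $\mathbb E[\eta_i\eta_j\mathbf x]$, which has dimension at most $2m^2\le k$. Since $\Phi^2\preceq\Phi$, we have $\mathbb E\|\mathbf z\|^2\le\mathbb E\langle\mathbf x,\mathbf z\rangle$. Keeping only the linear term of $\Phi$, we obtain
$$G_k\ge\mathbb E\langle\mathbf x,\mathbf z\rangle\ge\frac{\sum_i\|\mathbb E[\eta_i\mathbf x]\|^2}{2\sqrt{2Km}}\ge\frac{\sum_i\lambda_i(\mathbb E\eta_i^2)^2}{2\sqrt{2Km}}\ge\frac{\lambda_m\sqrt m}{8\sqrt{2K}}.$$
Thus $\lambda_m\le12\sqrt{K/m}\,G_k$ for all $m\le m_0$. Using $\lambda_m\le\lambda_{m_0}$ for larger $m$ gives
$$\Lambda_k\le12\sqrt K\big(2\sqrt{m_0}+k/\sqrt{m_0}\big)G_k\le c\sqrt K\,k^{3/4}G_k.$$

For the other two parts, let $Q=\{-1,1\}^k$ carry the uniform probability. Write $\chi_S(\omega)=\prod_{i\in S}\omega_i$, and let hats denote coefficients in this orthonormal basis. For $|t|\le1$, define
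$$\nu_t(\omega,\omega')=\prod_{i=1}^k(1+t\omega_i\omega'_i)=\sum_St^{|S|}\chi_S(\omega)\chi_S(\omega')\ge0.$$

**Part (ii).** Let $H$ be the space of real functions on $Q$, with
$$\|y\|_H^2=\sum_{|S|=1}\hat y(S)^2+\frac1k\sum_S\hat y(S)^2.$$
Let $X$ be the simplex of probability densities, and take its vertices $x_\omega=\nu_1(\omega,\cdot)$ as the data. Then $\bar x=1$, the scores are the $\chi_S(\omega)$ with $S\ne\emptyset$, and $\Lambda_k=k+1$.

Given $C\in CC_k$, define a function on $Q\times Q$ by $B(\omega,\cdot)=\Pi_Cx_\omega-1$. Its coefficient matrix $\hat B(S,S')$ has rank at most $k$. Put $b_S=\hat B(S,S)$ and $\beta=\sum_{|S|=1}b_S$. We have $b_\emptyset=0$ and $\sum_Sb_S\le\sqrt k\,\|B\|_2$, so
$$G(C)\le2\beta+\frac1k\Big(2\sum_Sb_S-\|B\|_2^2\Big)\le2\beta+1.$$

By (2.1), $\|B\|_2^2/k\le G(C)\le k+1$. Hence $\|1+B\|_2\le2k$, while $\|1+B\|_1=1$. With $s=1/(2\log 2k)$, Hölder's inequality gives $\|1+B\|_{1+s}\le(2k)^{2s}=e$. By Lemma B.2 on $Q\times Q$, the matrix with entries $s^{(|S|+|S'|)/2}\hat B(S,S')$ has Frobenius norm at most $e$. Its rank is at most $k$, so its nuclear norm is at most $e\sqrt k$. In particular,
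$$\sum_Ss^{|S|}|b_S|\le e\sqrt k.$$
Now integrate $1+B\ge0$ against $\nu_{-t}$, with $t=sk^{-1/4}$:
$$0\le1+\sum_S(-t)^{|S|}b_S\le1-t\beta+(t/s)^2e\sqrt k=1+e-t\beta.$$
It follows that $G(C)\le4(1+e)k^{1/4}\log(2k)+1\le16k^{1/4}\log(2k)$.

**Part (iii).** First work in the cone of non-negative functions in $L^2(Q)$. Take the data $z_\omega=\nu_t(\omega,\cdot)$ with $t=k^{-1/4}$. The mean is $1$, the scores are again the $\chi_S(\omega)$, and $\Lambda_k=kt^2=\sqrt k$.

Use the certificate $g_\omega=\nu_{-t}(\omega,\cdot)$, for which $\langle g_\omega,1\rangle=1$. All terms with $|S|$ odd cancel in $z_\omega-1+g_\omega$. Its second-moment operator has one eigenvalue equal to $1$, and the others are at most $4t^4=4/k$. Lemma 4.1 gives $G_k\le1+4+2=7$.

To pass to the ordered cone, identify $L^2(Q)$ with $\mathbb R^{2^k}$ by scaling, and apply the isometry
$$Zz=(-z_1,z_1,-z_2,z_2,\dots)/\sqrt2.$$
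Let $y$ be constant on these pairs of coordinates, with large increments between pairs. Then the points $y+Zz_\omega$ are ordered. The vector $Zg_\omega$ is a certificate for the ordered cone and is orthogonal to $y$, so the same bound holds. Step 6 of Section A.2 transfers it to $\mathcal P_2([a,b])$. ∎

## B Miscellaneous results

**Lemma B.1 (Hoeffding, 1963).** *The average of $q$ independent centered random variables with values in $[-1,1]$ exceeds $t$ in absolute value with probability at most $2e^{-qt^2/2}$.*

**Lemma B.2 (Bonami, 1970).** *Let $\phi$ be a real function on $\{-1,1\}^m$, equipped with the uniform probability, and let $0<s\le1$. Then $\sum_Ss^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+s}^2$.*
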